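# When Can Two Graphs Be Unmixed Efficiently from Epidemic Cascades?

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of many epidemic cascades spreads on one of two unknown weighted graphs, chosen by a hidden fair coin. The known obstacles to recovering the graphs all come from a lack of information. We ask whether there is also a computational obstacle: if polynomially many cascades determine the two graphs, can they be found in polynomial time?

For undirected graphs the answer is yes, with no assumption of separation, connectivity or minimum weight. We need only a tie-breaking condition, which holds for all bipartite graphs and for graphs of logarithmic degree with weights bounded away from one. For directed graphs the answer is no unless NP = RP, even when out-degrees are at most two and no cascade reaches more than five nodes. Identifiability splits in the same way: it has a simple criterion in the first case and is coNP-hard to decide in the second.

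## 1 Introduction

A disease or a shared post leaves a record of who infected whom, and such cascades can be used to infer the underlying weighted graph [2]. Hoffmann, Basu, Goel and Caramanis [1] studied unlabeled cascades coming from a mixture of two graphs. They recover both undirected graphs under two conditions: connectivity with at least three edges, and *separation*, meaning that the two weights of every common edge differ by at least $\Delta$. They also handle separated directed graphs of minimum out-degree three. When their conditions fail, they give examples that are unidentifiable or need exponentially many cascades.

In all those examples, different mixtures produce nearly the same data. They leave untouched the mixtures that are well determined by their cascades although separation fails, as it does whenever one link treats both kinds of epidemic alike. We ask whether such mixtures can always be found efficiently.

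One might expect so. A single graph is learned by looking at the first step of each cascade. Mixtures of two product distributions [3, 4] or two Gaussians [5] can be fitted in polynomial time without separation. For cascades, the answer turns out to depend on whether the edges are directed.

Sharma et al. [6] learn cascade mixtures without separation, but assume that the states of all edges are revealed, including edges the epidemic never tries. Yuan et al. [7] identify a different mixture model under sparsity and rank constraints. The closest techniques are those of Kwon et al. [8, 9] for reward-mixing Markov decision processes. There the hidden label does not affect the transitions, so the learner can sample pairs of rewards without bias. In a cascade, the outcomes on earlier edges decide which later edges are seen. This selection bias is what our algorithm removes and our reduction exploits.

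### 1.1 Contributions

**Recovery:** Under a tie-breaking condition, every balanced mixture of two undirected graphs can be fitted in polynomial time. Its weights are therefore recovered whenever the cascades robustly determine them.

**Hardness:** For two directed graphs, fitting and recovery are both intractable unless NP = RP, even when polynomially many cascades determine the weights.

**Identifiability:** We characterize the identifiable undirected mixtures under the same condition. The question of which directed mixtures can be learned was left open in [1]. We show that, without separation, recognizing the identifiable ones is coNP-hard.

**Extensions:** Fitting three undirected graphs is hard. In contrast, the cascades of any two graphs can be efficiently imitated by a sampler that need not itself be a mixture.

## 2 Preliminaries

### 2.1 Mixture Model

The graphs $G_1,G_2$ share a set $V$ of $N$ nodes. Each pair $e$ of nodes, ordered in the directed case, has weights $p_e,q_e\in[0,1]$. Put
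$$\mu_e=\frac{p_e+q_e}{2},\qquad \delta_e=\frac{p_e-q_e}{2},\qquad E=\{e:\mu_e>0\}.$$
The valid parameters are those with $|\delta_e|\le\min(\mu_e,1-\mu_e)$. Exchanging the graphs replaces $\delta$ by $-\delta$. Mixtures are balanced unless stated otherwise.

### 2.2 Spreading Process and Observations

We use the model of [1] in its live-edge form [10]. Draw a uniform label $s\in\{\pm1\}$ and an independent uniform source. Given $s$, each edge is *open* ($x_e=1$) independently with probability $\mu_e+s\delta_e$. The infection time of a node is its distance from the source along open edges.

An edge is *tested at time $t$* if one endpoint is infected at time $t$ and the other is not infected by time $t$. In the directed case, the infected endpoint must be the tail. We observe the source and the full list of infections, or equivalently the source and the states of the tested edges. The label is hidden.

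Order simultaneous tests by a fixed rule. For each source, the cascade is then a decision tree that tests every edge at most once. We call its nodes *histories*. By coupling, changing the weights of $m$ edges by at most $\eta$ changes the cascade law by at most $m\eta$ in total variation (TV).

### 2.3 Learning Objective

To *fit* a mixture is to output a mixture of the same kind whose cascade law is close in TV. A mixture is *identifiable* if its law determines its weights up to exchange.

A mixture is *$(\epsilon,\tau)$-determined* if every mixture of the same kind within TV distance $\tau$ has all its weights within $\epsilon$ of the true ones, up to exchange. If this fails, there is a rival mixture such that any estimator achieving precision $\epsilon/2$ with probability $0.9$ on both needs at least $0.8/\tau$ cascades. So being determined with an inverse-polynomial $\tau$ is necessary for ruling out all rivals from polynomially many cascades.

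### 2.4 When is this problem tractable?

The covariance of $x_e$ and $x_f$ is $\delta_e\delta_f$. We will see that fitting reduces to estimating this covariance for pairs that are often tested in the same cascade.

Consider, however, the arcs $u\to a$, $u\to b$ and $a\to b$. From source $u$, the third is tested only if the first is open and the second is closed. We then see only one combination of two covariances, and no other source separates them. In an undirected graph there is a remedy: a source midway between two edges tests both before either can affect the other.

## 3 Main Results

### 3.1 Balanced Mixture of Undirected Graphs

An edge is never tested if its endpoints are infected simultaneously. Such ties require odd cycles. Call an edge *odd* if it lies on an odd cycle of $(V,E)$.

**Condition 1.** There is $\gamma>0$ such that, in each of $G_1,G_2$ and for every node $v$, all odd edges at $v$ are closed with probability at least $\gamma$.

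This holds with $\gamma=1$ if $(V,E)$ is bipartite. It holds with $\gamma=(1-p_{\max})^{d}$ if degrees are at most $d$ and weights at most $p_{\max}<1$. It also holds if the weights at each node sum to at most $1-\gamma$ in each graph, the correlation decay assumption of [2].

**Theorem 1.** *Suppose Condition 1 holds and $|E|\le m$. Given $\gamma,m,\epsilon$ and $O(Nm^8\gamma^{-2}\epsilon^{-3}\log N)$ cascades, Algorithm 1 outputs a mixture of two undirected graphs within TV distance $\epsilon$ of the truth, with probability at least $0.9$. It runs in time $\mathrm{poly}(N,m,1/\gamma,1/\epsilon)$.*

One may always take $m=N^2$. Running the algorithm with accuracy $\tau$ gives the following.

**Corollary 1.** *Under Condition 1, the weights of every $(\epsilon,\tau)$-determined undirected mixture can be recovered to precision $\epsilon$ in time $\mathrm{poly}(N,1/\gamma,1/\tau)$.*

Let $D=\{e:p_e\ne q_e\}$. Let $\Gamma$ be the graph on $E$ in which two edges are adjacent if they share a node, or are joined by a path in $G_1$ or by a path in $G_2$.

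**Theorem 2.** *Under Condition 1, an undirected mixture is identifiable if and only if:*

1. *every edge of $E\setminus D$ with weight below one has a $\Gamma$-neighbor in $D$;*
2. *$\Gamma[D]$ has at most one connected component; and*
3. *if $\Gamma[D]$ is nonempty and bipartite, each of its two sides contains an edge with weight $0$ or $1$ in one of the graphs.*

For example, suppose the graphs have a common connected edge set and weights in $(0,1)$. They are identifiable exactly when they differ on at least three edges, wherever those edges lie.

### 3.2 Balanced Mixture of Directed Graphs

**Theorem 3.** *Consider directed mixtures in which both graphs have the same arcs, all arc weights lie in $[0.3,0.7]$, out-degrees are at most two, in-degrees are at most four, and every cascade has at most five nodes. There are constants $c_0,\epsilon_0>0$ such that:*

1. *Unless NP = RP, no polynomial-time algorithm fits these mixtures to TV distance $c_0/N^2$ with probability $0.9$.*
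2. *Unless NP = RP, no polynomial-time algorithm recovers their weights to precision $\epsilon_0$ with probability $0.9$. This holds even for mixtures that are $(\epsilon,c_0\epsilon/N^2)$-determined for all $\epsilon\le1$, whose weights can be recovered from $O(N^5/\epsilon^2)$ cascades with unlimited computation.*
3. *Given the weights of such a mixture, deciding whether it is identifiable is coNP-hard.*

For undirected graphs, these degree and weight bounds would give Condition 1 with constant $\gamma$.

### 3.3 Extensions

**Theorem 4.** *Unless NP = RP, balanced mixtures of three undirected graphs cannot be fitted to TV distance $1/(1000N)$ in polynomial time, even if each graph is a matching with all weights $1/2$.*

**Theorem 5.** *For any mixture of two directed or undirected graphs, with any unknown prior, one can learn in time $\mathrm{poly}(N,1/\epsilon)$ an efficient sampler whose law is within TV distance $\epsilon$ of the cascade law, with probability at least $0.9$.*

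## 4 Balanced Mixture of Undirected Graphs

Two distinct edges are *synchronous* in a cascade if they are tested at the same time, or if they are disjoint and tested at consecutive times. Write $S_{ef}$ for this observable event. The star and line estimators of [1] are its counterparts in the first two time steps.

**Algorithm 1.** Set $\eta=\epsilon/(1300m^3)$, $\beta=\epsilon\gamma^2/(4Nm^2)$ and $n=\lceil C\eta^{-2}\log N\rceil$, for a large constant $C$. Draw $\lceil 2n/\beta\rceil$ cascades.

1. Let $\hat\mu_e$ be the average of $x_e$ over cascades whose source is an endpoint of $e$.
2. Let $H$ be the set of pairs that are synchronous in at least $n$ cascades. For $\{e,f\}\in H$, let $\hat c_{ef}$ be the average of $(x_e-\hat\mu_e)(x_f-\hat\mu_f)$ over those cascades.
3. Find signs $t_e\in\{\pm1\}$ with $t_et_f=\operatorname{sgn}\hat c_{ef}$ whenever $\{e,f\}\in H$ and $|\hat c_{ef}|>5\eta$.
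4. Find multiples $r_e$ of $\eta$ in $[0,\min(\hat\mu_e,1-\hat\mu_e)]$ with $\big|r_er_f-|\hat c_{ef}|\big|\le5\eta$ for all $\{e,f\}\in H$.
5. Return the weights $\hat\mu_e\pm\hat\delta_e$, where $\hat\delta_e=t_er_e$.

### 4.1 Overview of Algorithm 1

We show that synchronous pairs give unbiased covariances, that pairs often tested together are often synchronous, and that matching their covariances suffices.

Solving separately for signs and magnitudes follows [8]. Step 3 is a linear system over $\mathbb F_2$. Step 4 is a 2-SAT instance in the variables $[r_e\ge i\eta]$. For each $\{e,f\}\in H$ and integers $0\le i,j\le1/\eta$:

- if $ij\eta^2>|\hat c_{ef}|+5\eta$, add the clause $[r_e<i\eta]\vee[r_f<j\eta]$;
- if $ij\eta^2<|\hat c_{ef}|-5\eta$, add the clause $[r_e\ge(i+1)\eta]\vee[r_f\ge(j+1)\eta]$.

Add also the implications between consecutive thresholds and the unit clauses for the ranges. Since the product is monotone in each factor, these clauses express Step 4 exactly. All steps thus take polynomial time.

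### 4.2 Learning Covariances from Synchronous Edges

**Lemma 1.** *If $\Pr(S_{ef})>0$, then $\mathbb E[(x_e-\mu_e)(x_f-\mu_f)\mid S_{ef}]=\delta_e\delta_f$.*

*Proof.* We claim that $S_{ef}$ is unaffected by changing $x_e$ and $x_f$. Suppose it holds, with $f$ tested at time $t$ and $e$ at time $t$ or $t+1$.

Infections up to time $t$ depend only on edges tested before $t$. So the same edges are tested at time $t$ after the change. If $e$ was tested at time $t+1$, the set infected at time $t+1$ can change only by an endpoint of $f$. That node is not an endpoint of $e$, so $e$ is still tested at time $t+1$. This proves the claim.

Hence $S_{ef}$ is a function of the source and the other edges. Conditional on these and on $s$, the product has mean $s^2\delta_e\delta_f=\delta_e\delta_f$. ∎

Let $J_{ef}$ be the event that an open path, possibly of length zero, joins an endpoint of $e$ to an endpoint of $f$. If both edges are tested then $J_{ef}$ holds, since both are joined to the source.

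**Lemma 2 (midpoint lemma).** *Under Condition 1, distinct $e,f\in E$ satisfy*
$$\Pr(S_{ef})\ge\frac{\gamma^2}{4N}\Pr(J_{ef}).$$

*Proof.* If the edges share a node, they are synchronous whenever that node is the source. So let $f=\{a,b\}$ and $e=\{c,d\}$ be disjoint.

Let $J'$ be the event that $\ell=\operatorname{dist}(a,c)$ is finite and minimal among the four open distances between an endpoint of $f$ and an endpoint of $e$. Name the endpoints so that $\Pr(J')\ge\Pr(J_{ef})/4$.

On $J'$, a shortest open path from $a$ to $c$ avoids $b$ and $d$. Closing all odd edges at $b$ and $d$ therefore preserves $J'$. Let $J''$ be the event that $J'$ holds and these edges are all closed. Independence given $s$ yields $\Pr(J'')\ge\gamma^2\Pr(J')$.

On $J''$ we have $\operatorname{dist}(b,c)>\ell$. Otherwise, take shortest paths from $c$ to $a$ and from $c$ to $b$. After their last common node they have equal positive length, so with $f$ they form an odd cycle. The last edge into $b$ is then odd and open, a contradiction. In the same way, $\operatorname{dist}(a,d)>\ell$.

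Let $v$ be the node at distance $\lfloor\ell/2\rfloor$ from $a$ on a shortest path to $c$. By the triangle inequality,
$$\operatorname{dist}(v,b)>\lfloor\ell/2\rfloor=\operatorname{dist}(v,a),\qquad \operatorname{dist}(v,d)>\lceil\ell/2\rceil=\operatorname{dist}(v,c).$$
From source $v$, the two edges are tested at times $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$, so they are synchronous. The source is independent of $x$ and equals $v$ with probability $1/N$. ∎

### 4.3 Correctness of Algorithm 1

The next lemma adapts a moment-matching argument of Chen and Moitra [11], extended to adaptive observations in [9]. Appendix A gives the proof.

**Lemma 3.** *Let $(\mu,\delta)$ and $(\mu,\delta')$ be mixtures whose weights vanish outside a set $E$ of at most $m$ edges. Suppose $|\delta_e\delta_f-\delta'_e\delta'_f|\le\kappa$ for all pairs in a set $H$. Call a cascade bad if it tests two edges of $E$ whose pair is not in $H$. Then the two laws are within TV distance $30m^3\kappa+\Pr_{\mu,\delta}(\text{bad})$.*

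*Proof of Theorem 1.* By Lemma 1 and the Chernoff and Hoeffding bounds, the following hold together with probability at least $0.9$:

- $|\hat\mu_e-\mu_e|\le\eta$ for all $e$;
- $H$ contains every pair with $\Pr(S_{ef})\ge\beta$;
- $|\hat c_{ef}-\delta_e\delta_f|\le3\eta$ on $H$.

In the last bound, sampling contributes $\eta$ and replacing $\mu$ by $\hat\mu$ contributes $2\eta$. Also $\hat\mu_e=0$ outside $E$. By Lemma 2, a fresh cascade is bad with probability at most $(m^2/2)(4N\beta/\gamma^2)=\epsilon/2$.

Clip $\delta_e$ to the range allowed by $\hat\mu_e$, and round it toward zero to a multiple $\bar\delta_e$ of $\eta$. Then $|\bar\delta_e-\delta_e|\le2\eta$, so $|\bar\delta_e\bar\delta_f-\hat c_{ef}|\le5\eta$ on $H$. The signs and magnitudes of $\bar\delta$ show that Steps 3 and 4 are feasible.

The output satisfies $|\hat\delta_e\hat\delta_f-\bar\delta_e\bar\delta_f|\le20\eta$ on $H$. Indeed, if $|\hat c_{ef}|>5\eta$, both products are within $5\eta$ of $\hat c_{ef}$. Otherwise both have magnitude at most $10\eta$.

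Passing from $(\mu,\delta)$ to $(\hat\mu,\bar\delta)$ changes the law, and hence the probability of a bad cascade, by at most $3m\eta$. Apply Lemma 3 to $(\hat\mu,\bar\delta)$ and $(\hat\mu,\hat\delta)$. The total error is at most
$$6m\eta+600m^3\eta+\epsilon/2\le\epsilon.\qquad∎$$

### 4.4 Identifiability

*Proof of Theorem 2.* The first time step determines $\mu$. The pairs adjacent in $\Gamma$ are those with $\Pr(J_{ef})>0$. By Lemmas 1–3, a mixture $(\mu,\delta')$ has the true law exactly when $\delta'_e\delta'_f=\delta_e\delta_f$ for all these pairs.

If (1) fails, give the offending edge a small nonzero $\delta'_e$. If (2) fails, negate $\delta$ on one component of $\Gamma[D]$. If (2) holds and (3) fails, take a side, possibly empty, with no weight in $\{0,1\}$. Multiply $\delta$ there by some $t$ slightly above one, and divide it by $t$ on the other side. Each change preserves the law and gives $\delta'\ne\pm\delta$.

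Conversely, assume (1)–(3) and let $\delta'$ give the true law. If $D$ is empty, all edges have weight one and $\delta'=0$. Otherwise $|D|\ge2$, and the ratios $\delta'_e/\delta_e$ at adjacent members of $D$ are reciprocal.

If $\Gamma[D]$ has an odd cycle, these ratios are all $1$ or all $-1$. If it is bipartite, they equal $t$ and $1/t$ on its two sides, and (3) forces $|t|\le1$ and $|1/t|\le1$. Finally, (1) forces $\delta'=0$ outside $D$. ∎

## 5 Balanced Mixture of Directed Graphs

From a Boolean circuit $\Phi$ we build a law $Q_\Phi$ on cascades. It can be sampled without solving $\Phi$, and the mixtures producing it correspond to the satisfying assignments.

### 5.1 Two-Valued Difference Constraints

We use integer variables, including an origin $X_0=0$, and constraints $U'-U\in\{k,l\}$ with $k<l$. Similar constraints appear in Saxe's hardness proof for embedding graphs in the line [12]. We abbreviate $U-X_0\in\{k,l\}$ to $U\in\{k,l\}$.

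Write $\Phi$ with NAND gates and constrain every input to $\{0,1\}$. For a gate with inputs $X,Y$, introduce variables $Z,W,T,R$ and an output $O$:

| Constraints | Unique solution |
|---|---|
| $Z\in\{0,2\},\ Z-Y\in\{0,1\}$ | $Z=2Y$ |
| $W-X\in\{0,2\},\ W-Z\in\{0,1\}$ | $W=X+2Y$ |
| $R\in\{0,4\},\ T-R\in\{0,2\},\ T-W\in\{0,1\}$ | $T=2\lceil W/2\rceil,\ R=4XY$ |
| $O\in\{0,1\},\ O-R\in\{-4,1\}$ | $O=1-XY$ |

Also constrain the final output to $\{1,2\}$. Solutions then correspond bijectively to satisfying assignments. All their values lie in $[0,4]$. Every constraint has $l-k\le5$ and $|k+l|\le4$. Every variable is joined to $X_0$ by a chain of at most two constraints.

### 5.2 Switches and Links

Fix $\rho=1.1$, $\delta_*=1/20$ and $A=10^{-3}$. A *value arc* has mean $1/2$, and represents the integer $U$ when its $\delta$ equals $\delta_*\rho^{2U}$.

**Switch.** For each constraint $U'-U\in\{k,l\}$, create three nodes $u,a,b$ and four arcs
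$$f=(u,a),\qquad g=(u,b),\qquad e=(a,b),\qquad e'=(b,a).$$
The arcs $e,e'$ are value arcs, called *copies* of $U,U'$ respectively. The arcs $f,g$ have mean $\lambda$, where $\bar\lambda=1-\lambda$ and $\bar\lambda/\lambda=\rho^{l-k}$. Thus $0.38<\lambda<0.5$.

From source $u$, the arc $e$ is tested only when $f$ is open and $g$ is closed. The arc $e'$ is tested only in the opposite case. Averaging over $s$ gives
$$\begin{aligned}
\Pr(x_f=1,x_g=1)&=\lambda^2+\delta_f\delta_g,\\
\Pr(x_f=1,x_g=0,x_e=1)&=\tfrac12(\lambda\bar\lambda-\delta_f\delta_g)+\delta_e(\bar\lambda\delta_f-\lambda\delta_g),\\
\Pr(x_f=0,x_g=1,x_{e'}=1)&=\tfrac12(\lambda\bar\lambda-\delta_f\delta_g)-\delta_{e'}(\lambda\delta_f-\bar\lambda\delta_g).
\end{aligned}$$
Together with the means, these three numbers determine the law from $u$. We prescribe it by
$$\delta_f\delta_g=0,\qquad \delta_e(\bar\lambda\delta_f-\lambda\delta_g)=A,\qquad \delta_{e'}(\lambda\delta_f-\bar\lambda\delta_g)=A\rho^{k+l}.\tag{S}$$
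If $\delta_g=0$, then $\delta_{e'}/\delta_e=\rho^{2l}$. If $\delta_f=0$, the ratio is $\rho^{2k}$. The data reveal that one of $f,g$ has equal weights in the two graphs, but not which one. The two possibilities are the two options of the constraint.

**Link.** A *spacer* is a value arc on two new nodes. To *link* value arcs $e,e'$ lying in different switches or spacers, add a new node $w$ with arcs $f,g$ of mean $1/2$ to their tails. We prescribe the law from $w$ by
$$\delta_f=\delta_g=0,\qquad \delta_e\delta_{e'}=\delta_*^2.\tag{L}$$

List the copies of each variable. Between consecutive copies insert a spacer linked to both. For $X_0$, also link the first and last copies directly.

Every value arc is in at most two links, so the degree and cascade-size bounds of Theorem 3 hold. The number of nodes is linear in the size of $\Phi$. A source other than a node $u$ or $w$ tests at most one arc, so its law depends only on the means.

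This defines $Q_\Phi$. It is a probability law even if $\Phi$ is unsatisfiable. From $u$, its probabilities are $\lambda^2$, $\bar\lambda^2$, $\lambda\bar\lambda/2\pm A$ and $\lambda\bar\lambda/2\pm A\rho^{k+l}$. From $w$, they take the values $1/4$, $1/8$ and $1/16\pm\delta_*^2/4$. We can sample it in polynomial time with exponentially small error.

### 5.3 Correctness of the Reduction

A solution $\mathbf X$ of the constraints gives a mixture $\mathcal M(\mathbf X)$ with law $Q_\Phi$. Let each copy of $U$ represent its value, and each spacer between those copies represent $-U$. Then (L) holds, and (S) has a unique solution for $\delta_f,\delta_g$ in each switch. Value arcs have $0<\delta_e<0.11$, and the other arcs have $|\delta|\le A/(0.38\,\delta_*)<0.06$. So all weights lie in $[0.3,0.7]$.

The converse holds robustly, as we prove in Appendix B.

**Lemma 4.** *There are constants $c_1,C_1>0$ with the following property. If a directed mixture is within TV distance $\tau\le c_1/N^2$ of $Q_\Phi$, then its weights are within $C_1N^2\tau$ of those of some $\mathcal M(\mathbf X)$, up to exchange.*

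*Proof of Theorem 3.* Choose $\epsilon_0\le1$ small enough that $\mathbf X$ can be read off, by rounding, from any $\epsilon_0$-approximation of $\mathcal M(\mathbf X)$ up to exchange. Put $c_0=\min(c_1,\epsilon_0/C_1)$.

(1) Run the supposed algorithm on samples from $Q_\Phi$, stopping at its time bound. Round its output and check the resulting assignment. By Lemma 4, this finds a satisfying assignment with probability at least $0.8$ if there is one. It never accepts otherwise. Hence NP = RP.

(2) If $\Phi$ has exactly one satisfying assignment, Lemma 4 shows that its mixture is $(\epsilon,c_0\epsilon/N^2)$-determined for all $\epsilon\le1$. Recovering the weights finds that assignment. By the theorem of Valiant and Vazirani [13], a randomized polynomial-time algorithm that finds the solution of every uniquely satisfiable circuit implies NP = RP.

For the sample bound, the cascade law has $O(N)$ atoms. The empirical law is therefore within $\tau/2$ of it, with probability $0.9$, after $O(N/\tau^2)$ cascades. Take $\tau=c_0\epsilon/N^2$ and output any mixture within $\tau/2$ of the empirical law.

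(3) Given a circuit $\phi$, let $\Phi$ accept $(0,\mathbf 0)$ and all pairs $(1,y)$ with $\phi(y)=1$. Compute the mixture of the known solution $(0,\mathbf 0)$. Distinct solutions give different values of $|\delta|$. By Lemma 4 with $\tau=0$, this mixture is identifiable exactly when $\phi$ is unsatisfiable. ∎

## 6 Extensions

### 6.1 Extension to Three Undirected Graphs

*Proof of Theorem 4.* Deciding whether a cubic graph has a proper 3-edge-coloring is NP-complete [14]. Given a cubic graph, define a law $Q$ as follows. With probability $1/2$ the source infects nobody. Otherwise it infects one uniformly chosen neighbor, and the cascade stops. A proper coloring realizes $Q$ as the mixture of its three color classes with weights $1/2$.

Conversely, let a mixture with priors $\alpha_i$ and weights $p^{(i)}$ be within $1/(1000N)$ of $Q$. Conditional on each source it is within $1/1000$. Each edge $e$ thus has mean weight at least $1/6-1/1000$, so we can give it a color $i$ with $\alpha_ip_e^{(i)}>1/20$.

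If two edges at $v$ had the same color, source $v$ would infect along both with probability more than $1/400$. Under $Q$ this never happens. So the coloring is proper, and a fitting algorithm run on samples from $Q$ would find one. ∎

### 6.2 Prediction without Unmixing

Given a history, the posterior probability of $G_1$ is a logistic function of the observed edge states. The probability that the next edge is open is an affine function of that posterior. Appendix C proves Theorem 5 by fitting this function separately for each edge, using the GLMtron update of Kakade et al. [15]. Klivans and Meka [16] use regression of this kind for Ising models. The separate fits need not come from one pair of graphs, which is why Theorem 3 does not apply.

## 7 Conclusion

For two undirected graphs under Condition 1, information is the only obstacle to efficient recovery. For two directed graphs, there is also a computational one.

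We do not know whether Theorem 1 holds without Condition 1 or for unbalanced priors. Its exponents are large, and on separated graphs the algorithm of [1] is faster and needs no tie-breaking condition. Our hard instances use arcs with equal weights in both graphs, so they do not settle the case of separated directed graphs of small out-degree.

## References

[1] J. Hoffmann, S. Basu, S. Goel, C. Caramanis. Learning mixtures of graphs from epidemic cascades. arXiv:1906.06057.

[2] P. Netrapalli, S. Sanghavi. Finding the graph of epidemic cascades. arXiv:1202.1779.

[3] Y. Freund, Y. Mansour. Estimating a mixture of two product distributions. COLT 1999.

[4] J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. SIAM J. Comput., 2008.

[5] A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. STOC 2010.

[6] K. Sharma, X. He, S. Seo, Y. Liu. Network inference from a mixture of diffusion models for fake news mitigation. arXiv:2008.03450.

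[7] Y. Yuan, S. Huang, A. B. Adeel. Inferring diffusion structures of heterogeneous network cascade. arXiv:2506.19142.

[8] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reinforcement learning in reward-mixing MDPs. arXiv:2110.03743.

[9] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. arXiv:2210.02594.

[10] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[11] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC 2019.

[12] J. Saxe. Embeddability of weighted graphs in k-space is strongly NP-hard. Allerton 1979.

[13] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.

[14] I. Holyer. The NP-completeness of edge-coloring. SIAM J. Comput., 1981.

[15] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NIPS 2011.

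[16] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS 2017.

## A From Covariances to Total Variation

*Proof of Lemma 3.* Fix the source and use the decision tree on $E$. Let $P_\xi(h)$ be the probability of history $h$ in the single graph with weights $\mu+\xi$. Put
$$(\xi^1,\xi^2,\xi^3,\xi^4)=(\delta,-\delta,\delta',-\delta'),\qquad L[F]=\tfrac12\big(F(\xi^1)+F(\xi^2)-F(\xi^3)-F(\xi^4)\big).$$
The probabilities of $h$ under the two mixtures differ by $L[P_\xi(h)]$.

For $0\le j\le4$ and distinct edges $e_1,\dots,e_j$, let
$$\psi_j(\xi)=\prod_{i\le j}(\xi_{e_i}-\xi^i_{e_i}).$$
Call $h$ *compatible* with these edges if it contains none of them, and every pair among them and the edges of $h$ belongs to $H$. An *antichain* is a set of histories none of which is a prefix of another.

We claim that every antichain $\mathcal A$ of compatible histories satisfies
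$$\sum_{h\in\mathcal A}\big|L[\psi_jP_\xi(h)]\big|\le B_j,\qquad\text{where } B_4=0,\quad B_j=2\kappa+2mB_{j+1}.$$
We use downward induction on $j$. The case $j=4$ holds because $\psi_4$ vanishes at all four points.

Let $j\le3$ and $\mathcal A\ne\emptyset$. The functional $L$ kills constants and monomials of odd degree. The polynomial $\psi_j$ has at most three quadratic terms. They involve pairs in $H$, and their coefficients have total magnitude at most $3/2$. Thus $|L[\psi_j]|\le2\kappa$.

Write $P_*=P_{\xi^{j+1}}$. Replacing the factors of $P_\xi(h)$ one at a time gives
$$P_\xi(h)=P_*(h)+\sum_{h'\prec h}\pm(\xi_e-\xi_e^{j+1})\,P_\xi(h')\,R(h',h).$$
Here $h'$ ranges over proper prefixes of $h$, the edge $e$ is the one tested after $h'$, and $R(h',h)$ is the product of the factors of $P_*(h)$ after that test.

Since $\mathcal A$ is an antichain, $\sum_{h\in\mathcal A}P_*(h)\le1$. For fixed $h'$, the sum of $R(h',h)$ is at most one for each state of $e$, and so at most two.

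Each prefix $h'$ that occurs is compatible with $e_1,\dots,e_j,e$. For fixed $e$ these prefixes form an antichain, because no edge is tested twice. Multiply the identity by $\psi_j$, apply $L$, sum absolute values over $\mathcal A$, and group by $e$. The induction hypothesis gives the bound $2\kappa+2mB_{j+1}$, proving the claim.

Apply the claim with $j=0$ to the complete cascades that are not bad. We get
$$B_0=2\kappa(1+2m+4m^2+8m^3)\le30m^3\kappa.$$
Total variation is the sum of the positive parts of the probability differences. Bad cascades contribute at most their probability under $(\mu,\delta)$. Averaging over the source finishes the proof. ∎

## B Robustness of the Reduction

*Proof of Lemma 4.* Put $\zeta=N\tau$. All implied constants are absolute, and we take $c_1$ small. Conditional on each source, the given mixture is within $\zeta$ of $Q_\Phi$.

**Extra arcs.** Looking at the first time step shows that every mean is within $\zeta$ of its prescribed value. It also shows that each node has an open outgoing arc outside the construction with probability at most $\zeta$. Such arcs have weights at most $2\zeta$. At most five nodes are reachable from any source in the construction, so deleting all extra arcs changes each conditional law by at most $5\zeta$. We may therefore ignore them.

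**Switches.** The probabilities computed in Section 5.2 are Lipschitz functions of the means. So the equations (S) hold up to $O(\zeta)$.

All $\delta$'s have magnitude at most $1/2$. The last two equations therefore bound $|\delta_e|$, $|\delta_{e'}|$ and $\max(|\delta_f|,|\delta_g|)$ below by a positive constant. The first equation then leaves two cases:

- $\delta_g=O(\zeta)$ and $\delta_{e'}/\delta_e=\rho^{2l}(1+O(\zeta))$;
- $\delta_f=O(\zeta)$ and $\delta_{e'}/\delta_e=\rho^{2k}(1+O(\zeta))$.

**Links.** From source $w$, both $f$ and $g$ are open with probability $1/4+O(\zeta)$. Conditional on this, $e$ and $e'$ are tested, and $(x_e-\mu_e)(x_{e'}-\mu_{e'})$ has mean $\delta_e\delta_{e'}$. Hence $\delta_e\delta_{e'}=\delta_*^2+O(\zeta)$, and both factors are bounded away from zero.

The probability that $f$ and $e$ are both open is $\mu_f\mu_e+\delta_f\delta_e=1/4+O(\zeta)$. So $\delta_f=O(\zeta)$, and likewise $\delta_g=O(\zeta)$.

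**Rounding.** Switches and links force their two value arcs to have the same sign, and they connect all value arcs. After exchanging the graphs if necessary, all these signs are positive. Define the *level* of a value arc to be $\log(\delta_e/\delta_*)/\log\rho^2$.

Linked arcs have levels summing to $O(\zeta)$. Copies of one variable thus have levels within $O(N\zeta)$ of each other. The direct link forces the copies of $X_0$ to have level $O(N\zeta)$. In a switch, the levels differ by $k+O(\zeta)$ or $l+O(\zeta)$.

Every variable is within two constraints of $X_0$. Hence all its copies have levels within $O(N\zeta)$ of a single integer. Since $N\zeta\le c_1$ is small, these integers satisfy every constraint exactly and form a solution $\mathbf X$.

All value arcs now have weights within $O(N\zeta)$ of those in $\mathcal M(\mathbf X)$. In each switch, the case above agrees with the option chosen by $\mathbf X$, and the second equation of (S) determines the remaining $\delta$ to within $O(N\zeta)$. The link arcs and extra arcs were bounded above. As $N\zeta=N^2\tau$, the lemma follows. ∎

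## C Learning a Sampler

*Proof of Theorem 5.* Let $m\le N^2$ be the number of possible edges. We use $2M$ cascades and put $\eta=M^{-2}$. Assume first that the prior and all weights lie in the grid $\{\eta,2\eta,\dots,1-\eta\}$.

Encode a history by $\varphi\in\{0,1\}^{2m+1}$, with one constant coordinate and one indicator for each possible edge and state. By Bayes' rule, the posterior of $G_1$ is $\sigma(\theta\cdot\varphi)$, where $\sigma$ is the logistic function and $\|\theta\|_\infty\le\log(1/\eta)$.

Fix an edge $e$, and name the graphs so that $p_e\ge q_e$. Let $I$ indicate that $e$ is tested, and let $\varphi$ encode the history just before that test. The edge is then open with probability $F(\theta\cdot\varphi)$, where
$$F(z)=q_e+(p_e-q_e)\sigma(z).$$
For a predictor $g$, put $\operatorname{Err}(g)=\mathbb E\big[I\,(g(\varphi)-F(\theta\cdot\varphi))^2\big]$.

On the first $M$ cascades, start from $w_1=0$ and set
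$$g_j(\varphi)=F(w_j\cdot\varphi),\qquad w_{j+1}=w_j+M^{-1/2}I_j\big(x_{e,j}-g_j(\varphi_j)\big)\varphi_j.$$
Since $F$ is nondecreasing and 1-Lipschitz, $(F(y)-F(z))(y-z)\ge(F(y)-F(z))^2$. Expanding the square gives
$$\mathbb E\|w_{j+1}-\theta\|^2\le\mathbb E\|w_j-\theta\|^2-2M^{-1/2}\,\mathbb E\operatorname{Err}(g_j)+(2m+1)/M.$$
Summing over $j$ yields $\mathbb E\min_j\operatorname{Err}(g_j)=O(mM^{-1/2}\log^2M)$.

We do not know $F$, so we run the procedure for every grid pair $p_e\ge q_e$. Among the resulting predictors, at most $M^5$ in number, choose the one with least squared loss on the other $M$ cascades. The expected loss equals $\operatorname{Err}$ plus a constant. By Hoeffding's inequality, the chosen predictor $\hat g_e$ satisfies the same bound on its expected error.

The sampler runs the cascade, opening each tested edge $e$ with probability $\hat g_e(\varphi)$. Couple it to the true process until they first disagree. Its TV error is at most $\sum_e\sqrt{\operatorname{Err}(\hat g_e)}$, which has expectation $O(m^{3/2}M^{-1/4}\log M)$.

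For an arbitrary mixture, rounding to the grid changes the law of one cascade by at most $(m+1)\eta$, and that of the whole sample by at most $2(m+1)/M$. Take $M$ to be a sufficiently large polynomial in $m/\epsilon$ and apply Markov's inequality. Arithmetic with polynomially many bits makes the numerical error negligible. ∎
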